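# A short proof of the summability of Wiener chaos coefficients for elliptic PDEs with lognormal inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $u$ solve a diffusion equation with the lognormal coefficient $a_*+a_0\exp(\sum_j y_j\psi_j)$, where the $y_j$ are independent standard Gaussian variables. Hoang and Schwab proved that if $(j\|\psi_j\|_{L^\infty})_{j\ge1}\in\ell^p$ for some $0<p\le1$, then the energy norms of the Hermite coefficients of $u$ are $p$-summable. The same holds in a second-order spatial norm if the source term is in $L^2$ and the hypotheses on the coefficient hold in $W^{1,\infty}$.

We prove both statements at once by applying Bessel's inequality to a complex translate of $u$, on the product of the Gaussian space and a torus. The proof uses neither recursive derivative estimates nor a summability lemma for factorials. We also derive the resulting best $N$-term and Finite Element rates for the stochastic Galerkin method.

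## 1 Introduction

A diffusion problem with a lognormal coefficient can be viewed as a deterministic problem in countably many Gaussian parameters. Its solution has an expansion in tensorized Hermite polynomials, with coefficients $u_\nu$ in $V=H_0^1(D)$. If $(\|u_\nu\|_V)_\nu\in\ell^p$ with $p<2$, the $N$ largest terms approximate the solution in mean square at the rate $N^{-(1/p-1/2)}$.

The first summability theorem for this problem is due to Hoang and Schwab [8, Proposition 4.4 and Theorem 5.4]. It is the result stated in the abstract, and it covers a scale of Gaussian measures needed for the Galerkin method. Their proof bounds the parametric derivatives of $u$ by induction, expands powers of the Hermite differential operator, and estimates the resulting factorials and Gaussian moments. The second-order norm requires another induction.

Bachmayr, Cohen, DeVore and Migliorati [1] weakened the hypothesis by proving a weighted $\ell^2$ estimate and applying Hölder's inequality. They identify the weighted sum with a sum of norms of derivatives, which they bound through a recursion for the differentiated equation. The second-order norm is treated by a further argument in [2]. Dũng, Nguyen, Schwab and Zech [6] replaced the recursions by holomorphy; see also [9]. They estimate each derivative separately by Cauchy's formula, and sum the estimates with the criterion of Cohen, DeVore and Schwab [3] for sequences of the form $b^\nu|\nu|!/\nu!$. Recently, Dũng, Hoang and Nguyen [5] combined Cauchy estimates with the Hermite differential operator and improved the hypothesis for globally supported $\psi_j$.

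We take the holomorphic extension from [6], and the combination of Rodrigues' formula, a weighted $\ell^2$ estimate and Hölder's inequality from [1]. Our contribution is the proof of the weighted estimate, which is the laborious step in both works. We fix one sequence of radii $\rho_j$ and consider
$$(y,\zeta)\mapsto u(y_1+\rho_1\zeta_1,\;y_2+\rho_2\zeta_2,\;\dots),\qquad |\zeta_j|=1 .$$
The Lax–Milgram lemma bounds the $L^2$ norm of this function. Its coefficients in the orthonormal system $H_\kappa(y)\zeta^\mu$ are explicit multiples of $u_{\kappa+\mu}$. The weighted estimate is then Bessel's inequality. The equation is never differentiated in $y$, the order of differentiation is not truncated, and the radii do not depend on the multiindex.

Taking mean squares over a circle is the classical device behind Gutzmer's formula. A related identity for Hermite functions is due to Thangavelu [10]; we do not use it.

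Section 2 formulates the problem. The whole proof of the summability theorem consists of Lemma 3.1, Proposition 3.2 and Theorem 4.2. Sections 4.2 and 5 derive the convergence rates of [8] by standard arguments, included to keep the paper self-contained. Section 6 draws two further consequences from the same estimate.

We write $\mathcal F$ for the set of finitely supported sequences $\nu\in\mathbb N_0^{\mathbb N}$, with the usual notation $\nu!$, $\rho^\nu$, $\binom\nu\mu$ and $\partial_y^\nu$. We identify $\mathbb N_0^J$ with the multiindices supported in $\{1,\dots,J\}$. The unit torus $\mathbb T^J\subset\mathbb C^J$ carries its uniform probability measure $d\zeta$. Function spaces are complex unless stated otherwise, and dot products and duality pairings are bilinear.

## 2 Problem Formulation

### 2.1 The parametric diffusion problem

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain. We use the separable Hilbert spaces
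$$V=H_0^1(D),\qquad W=\{v\in V:\Delta v\in L^2(D)\},$$
with $\|v\|_V=\|\nabla v\|_{L^2}$ and $\|v\|_W^2=\|v\|_V^2+\|\Delta v\|_{L^2}^2$. Two cases are treated together:

- **Case I:** $E=L^\infty(D)$, $X=V$ and $f\in V'$.
- **Case II:** $E=W^{1,\infty}(D)$ with $\|g\|_E=\|g\|_{L^\infty}+\|\nabla g\|_{L^\infty}$, $X=W$ and $f\in L^2(D)$.

In both cases $E$ is a Banach algebra. The source $f$ and the functions $a_*,a_0,\psi_1,\psi_2,\ldots\in E$ are real, with $a_*\ge0$ and $a_0\ge\check a_0$ for a constant $\check a_0>0$. We put
$$b_j=\|\psi_j\|_{L^\infty},\qquad \beta_j=\|\psi_j\|_E ,$$
and assume that $\beta\in\ell^1(\mathbb N)$.

Let $\phi$ be the standard Gaussian density and $\gamma$ the corresponding product measure on $\mathbb R^{\mathbb N}$. Since $e^x\le1+xe^x$ for $x\ge0$ and $\beta$ is bounded, for every $k>0$ we have
$$\int\exp\Big(k\sum_j\beta_j|y_j|\Big)\gamma(dy)=\prod_j\int_{\mathbb R}e^{k\beta_j|t|}\phi(t)\,dt\le\prod_j(1+C_k\beta_j)<\infty. \tag{2.1}$$
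In particular, $\Gamma=\{y:\sum_j\beta_j|y_j|<\infty\}$ has full measure. This set is invariant under changes of finitely many coordinates. On $\Gamma$ the series $g(y)=\sum_jy_j\psi_j$ converges in $E$ and defines a strongly measurable map. For $y\in\Gamma$, the solution $u(y)\in V$ is defined by
$$\int_D\big(a_*+a_0e^{g(y)}\big)\nabla u(y)\cdot\nabla v\,dx=\langle f,v\rangle\qquad\forall v\in V. \tag{2.2}$$
Lemma 3.1 below and (2.1) show that $u$ is well defined and belongs to $L^2(\Gamma,\gamma;X)$.

### 2.2 Gaussian measures and Hermite coefficients

The normalized Hermite polynomials are given by Rodrigues' formula $H_n\phi=(-1)^n\phi^{(n)}/\sqrt{n!}$. Hence
$$(-1)^m(H_k\phi)^{(m)}=\sqrt{\frac{(k+m)!}{k!}}\;H_{k+m}\phi . \tag{2.3}$$
It is classical that the products $H_\nu(y)=\prod_jH_{\nu_j}(y_j)$, $\nu\in\mathcal F$, form an orthonormal basis of $L^2(\Gamma,\gamma)$.

As in [8], we allow dilated measures. For $\chi\ge0$ let $\sigma_j=e^{\chi b_j}$, and let $\gamma_\chi$ be the image of $\gamma$ under the bijection $y\mapsto\sigma y=(\sigma_jy_j)_j$ of $\Gamma$. The functions $H_\nu(\sigma^{-1}y)$ form an orthonormal basis of $L^2(\Gamma,\gamma_\chi)$, in which $u$ has the coefficients
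$$u_\nu=\int_\Gamma u(\sigma y)H_\nu(y)\,\gamma(dy)\in X. \tag{2.4}$$
Our $\chi$ is the parameter $\varrho$ of [8].

The function $y\mapsto u(\sigma y)$ solves (2.2) with $\sigma_j\psi_j$ in place of $\psi_j$. Since $(\sigma_j)$ is bounded, this replacement preserves the summability hypotheses on $\beta$ used below. It therefore suffices to prove square integrability of $u$ and summability of the $u_\nu$ for $\chi=0$.

## 3 Regularity of the parametric solution

The following lemma contains all that we need about the equation. Statements of this kind are the starting point of [6].

**Lemma 3.1** *Let $\mathcal O=\{g\in E:\|\operatorname{Im}g\|_{L^\infty}<\pi/3\}$. For $g\in\mathcal O$, problem (2.2) with $g$ in place of $g(y)$ has a unique solution $S(g)\in V$. The map $S$ is holomorphic from $\mathcal O$ to $X$, and*
$$\|S(g)\|_X\le C_0\,e^{3\|g\|_E},$$
*where $C_0$ does not depend on $g$.*

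*Proof.* The coefficient $a=a_*+a_0e^g\in E$ is a holomorphic function of $g$. On $\mathcal O$ it satisfies
$$\|a\|_E\le Ce^{\|g\|_E},\qquad \operatorname{Re}a\ge\tfrac12\check a_0e^{-\|g\|_E}. \tag{3.1}$$
By the Lax–Milgram lemma, $A(g)=-\nabla\cdot(a\nabla\,\cdot\,):V\to V'$ has an inverse of norm at most $2\check a_0^{-1}e^{\|g\|_E}$. The operator $A(g)$ is linear and bounded in $a$, and inversion is holomorphic by the Neumann series. As $S(g)=A(g)^{-1}f$, this settles Case I.

In Case II, testing the equation with $v=\varphi/a$, where $\varphi\in C_c^\infty(D)$, gives
$$-\Delta S(g)=a^{-1}\big(f+\nabla a\cdot\nabla S(g)\big).$$
The factors $a^{-1}$ and $\nabla a$ are holomorphic in $g$ with values in $L^\infty$, and $\nabla S(g)$ is holomorphic with values in $L^2$. By (3.1) and the first part, each has norm at most $Ce^{\|g\|_E}$. Thus $\Delta S(g)$ is holomorphic with values in $L^2$ and has norm at most $Ce^{3\|g\|_E}$. The claim follows because $v\mapsto(v,\Delta v)$ maps $W$ isometrically onto a closed subspace of $V\times L^2(D)$. $\square$

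For $t>0$ and for a positive sequence $\rho$, define the weights
$$w_n(t)=\sum_{k=0}^n\binom nk\frac{t^{2k}}{k!},\qquad w_\nu(\rho)=\prod_jw_{\nu_j}(\rho_j)=\sum_{\mu\le\nu}\binom\nu\mu\frac{\rho^{2\mu}}{\mu!}.$$

**Proposition 3.2** *Let $\chi=0$. For every positive sequence $\rho$ with $\sum_j\rho_j\beta_j\le1$,*
$$\sum_{\nu\in\mathcal F}w_\nu(\rho)\|u_\nu\|_X^2\le M^2:=C_0^2e^6\int_\Gamma e^{6\|g(y)\|_E}\gamma(dy)<\infty. \tag{3.2}$$

*Proof.* The constant $M$ is finite by (2.1). Fix $J\in\mathbb N$ and set
$$U(y,\zeta)=S\Big(g(y)+\sum_{j\le J}\rho_j\zeta_j\psi_j\Big),\qquad y\in\Gamma,\quad|\zeta_j|\le1 .$$
The added sum has $E$-norm at most $1<\pi/3$. By Lemma 3.1, $U(y,\cdot)$ is holomorphic near the closed unit polydisc and is bounded on that polydisc by $C_0e^{3+3\|g(y)\|_E}$. Hence the norm of $U$ in $L^2(\Gamma\times\mathbb T^J;X)$ is at most $M$.

We compute the coefficients of $U$ in the orthonormal system $H_\kappa(y)\zeta^\mu$, where $\kappa,\mu\in\mathbb N_0^J$. For real $\zeta$ we have $U(y,\zeta)=u(y+\rho\zeta)$, the shift acting on the first $J$ coordinates. Cauchy's formula therefore gives
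$$\int_{\mathbb T^J}U(y,\zeta)\,\bar\zeta^{\mu}\,d\zeta=\frac{\rho^\mu}{\mu!}\,\partial_y^\mu u(y).$$
In particular $\|\partial_y^\mu u(y)\|_X\le C_\mu e^{3\|g(y)\|_E}$. So these derivatives grow at most exponentially in $y_1,\dots,y_J$ when the other coordinates are fixed, and we may integrate by parts against the Gaussian density without boundary terms. With $\nu=\kappa+\mu$, formula (2.3) yields
$$\int_\Gamma\int_{\mathbb T^J}U(y,\zeta)H_\kappa(y)\,\bar\zeta^\mu\,d\zeta\,\gamma(dy)=\frac{\rho^\mu}{\mu!}\sqrt{\frac{\nu!}{\kappa!}}\;u_\nu .$$
The squared norm of this coefficient is $\binom\nu\mu\frac{\rho^{2\mu}}{\mu!}\|u_\nu\|_X^2$. Since $X$ is a Hilbert space, Bessel's inequality applies and reads
$$\sum_{\nu\in\mathbb N_0^J}\ \sum_{\mu\le\nu}\binom\nu\mu\frac{\rho^{2\mu}}{\mu!}\,\|u_\nu\|_X^2\le M^2 .$$
Letting $J\to\infty$ proves (3.2). $\square$

## 4 Best $N$-term approximation

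### 4.1 $p$-Summability of the Hermite coefficients

**Assumption 4.1** *For some $0<p<2$, the sequence $(j\beta_j)_{j\ge1}$ belongs to $\ell^p(\mathbb N)$.*

For $p\le1$, this is Assumption 4.1 of [8] in Case I, and Assumptions 4.1 and 5.3 of [8] together in Case II. The condition $f\in L^2(D)$ of Case II enters [8] in its Theorem 5.2. The next theorem thus contains Proposition 4.4 and Theorem 5.4 of [8].

**Theorem 4.2** *Under Assumption 4.1, in both cases and for every $\chi\ge0$, the coefficients (2.4) satisfy*
$$\sum_{\nu\in\mathcal F}\|u_\nu\|_X^p<\infty .$$

*Proof.* By Section 2.2 we may take $\chi=0$. Define $r\in(0,1)$ and $q>0$ by $1/r=1/p+1/2$ and $1/q=1/p-1/2$, so that $(1-r)q=r$. Since $(1/j)_j\in\ell^2$, Hölder's inequality gives $\beta\in\ell^r\subset\ell^1$. Put
$$\bar\beta_j=\beta_j+2^{-j},\qquad \rho_j=\bar\beta_j^{\,r-1}\Big/\sum_i\bar\beta_i^{\,r}.$$
Then $\sum_j\rho_j\beta_j\le1$ and $\sum_j\rho_j^{-q}<\infty$. In particular $\delta=\min_j\rho_j$ is positive.

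Comparing the terms with $k\ge1$ in the definition of $w_n$, we find
$$w_n(t)\ge(t/\delta)^2\big(w_n(\delta)-1\big)\qquad\text{for }n\ge1,\ t\ge\delta. \tag{4.1}$$
For every fixed $k\ge1$ we have $w_n(\delta)-1\ge\binom nk\delta^{2k}/k!$. So $w_n(\delta)-1$ is positive for $n\ge1$ and grows faster than any power of $n$. Consequently $K=\delta^q\sum_{n\ge1}(w_n(\delta)-1)^{-q/2}$ is finite, and
$$\sum_{\nu\in\mathcal F}w_\nu(\rho)^{-q/2}=\prod_j\sum_{n\ge0}w_n(\rho_j)^{-q/2}\le\prod_j\big(1+K\rho_j^{-q}\big)<\infty .$$
Hölder's inequality and Proposition 3.2 now give
$$\Big(\sum_\nu\|u_\nu\|_X^p\Big)^{1/p}\le M\Big(\sum_\nu w_\nu(\rho)^{-q/2}\Big)^{1/q}<\infty .\qquad\square$$

### 4.2 Best $N$-term convergence rate

In this subsection and in Section 5 all functions are real. We use the Galerkin formulation of [8], which is due to Gittelson [7]. Fix $0\le\eta<\chi$, where $\eta=0$ is allowed only if $\operatorname{ess\,inf}a_*>0$. In the notation of [8], $\eta=\vartheta\varrho$. With $a(y)=a_*+a_0e^{g(y)}$, let
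$$B(w,v)=\int_\Gamma\int_Da(y)\nabla w(y)\cdot\nabla v(y)\,dx\,\gamma_\eta(dy).$$
For a finite set $\Lambda\subset\mathcal F$ and closed subspaces $Z_\nu\subset V$, define
$$\mathcal V=\Big\{\sum_{\nu\in\Lambda}v_\nu H_\nu(\sigma^{-1}y):v_\nu\in Z_\nu\Big\}.$$
The Galerkin approximation $u_{\mathcal V}\in\mathcal V$ is the solution of
$$B(u_{\mathcal V},v)=\int_\Gamma\langle f,v(y)\rangle\,\gamma_\eta(dy)\qquad\forall v\in\mathcal V. \tag{4.2}$$

**Lemma 4.3** *Problem (4.2) has a unique solution. With $C$ independent of $\Lambda$ and of the $Z_\nu$,*
$$\|u-u_{\mathcal V}\|_{L^2(\Gamma,\gamma;V)}^2\le C\Big(\sum_{\nu\notin\Lambda}\|u_\nu\|_V^2+\sum_{\nu\in\Lambda}\operatorname{dist}_V(u_\nu,Z_\nu)^2\Big).$$

*Proof.* Put $G(y)=\exp(\sum_jb_j|y_j|)$. We first show that, as measures,
$$G\,\gamma_\eta\le C\,\gamma_\chi\qquad\text{whenever }0\le\eta<\chi. \tag{4.3}$$
Let $c=(\chi-\eta)e^{-2\chi\sup_jb_j}$. In the $j$-th coordinate, the ratio of the densities of $G\gamma_\eta$ and $\gamma_\chi$ is
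$$\exp\Big((\chi-\eta)b_j+b_j|t|-\tfrac12\big(e^{-2\eta b_j}-e^{-2\chi b_j}\big)t^2\Big)\le e^{b_j(\chi-\eta+|t|-ct^2)}\le e^{C'b_j}.$$
Taking products proves (4.3) on cylinder sets, with $C=\exp(C'\sum_jb_j)$. The monotone class theorem extends it to all Borel sets.

We have $\check a_0/G\le a\le CG$. Applying (4.3) to the pairs $(0,\eta)$ and $(\eta,\chi)$ gives
$$C^{-1}\|v\|_{L^2(\Gamma,\gamma;V)}^2\le B(v,v)\le C\|v\|_{L^2(\Gamma,\gamma_\chi;V)}^2. \tag{4.4}$$
If $\eta=0$, the lower bound follows instead from $a\ge\operatorname{ess\,inf}a_*$.

The two norms in (4.4) are equivalent on $\mathcal V$, because finitely many linearly independent polynomials have a positive definite Gram matrix for either measure. Hence $(\mathcal V,B)$ is a Hilbert space. By (2.2), the right side of (4.2) equals $B(u,v)$. So (4.2) has a unique solution, which minimizes $B(u-v,u-v)$ over $v\in\mathcal V$. The estimate follows from (4.4) and Parseval's identity in $L^2(\Gamma,\gamma_\chi;V)$. $\square$

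Let $\Lambda_N$ consist of the indices of $N$ largest values of $\|u_\nu\|_V$.

**Corollary 4.4** ([8, Proposition 4.5]) *Let Assumption 4.1 hold in Case I. For $\Lambda=\Lambda_N$ and $Z_\nu=V$,*
$$\|u-u_{\mathcal V}\|_{L^2(\Gamma,\gamma;V)}\le CN^{-(1/p-1/2)},$$
*with $C$ independent of $N$.*

*Proof.* Let $c_1\ge c_2\ge\cdots$ be the decreasing rearrangement of the $\|u_\nu\|_V$. It belongs to $\ell^p$ by Theorem 4.2. From $Nc_N^p\le\|c\|_{\ell^p}^p$ we obtain Stechkin's bound
$$\sum_{\nu\notin\Lambda_N}\|u_\nu\|_V^2\le c_N^{2-p}\|c\|_{\ell^p}^p\le\|c\|_{\ell^p}^2N^{1-2/p}. \tag{4.5}$$
Now apply Lemma 4.3. $\square$

## 5 Finite Element Approximation

Case II of Theorem 4.2 already supplies the spatial regularity. It remains to distribute the degrees of freedom, for which we follow [3, 4].

**Assumption 5.1** *There are $C,s>0$ and subspaces $V_m\subset V$, $m\in\mathbb N$, with $\dim V_m\le m$ and*
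$$\operatorname{dist}_V(v,V_m)\le Cm^{-s}\|v\|_W\qquad\forall v\in W.$$

**Corollary 5.2** ([8, Theorem 5.6]) *Let Assumption 5.1 hold, and let Assumption 4.1 hold in Case II with $p\le2/(1+2s)$. For every $N$ there are positive integers $m_\nu$, $\nu\in\Lambda_N$, such that the Galerkin approximation with $\Lambda=\Lambda_N$ and $Z_\nu=V_{m_\nu}$ satisfies*
$$\|u-u_{\mathcal V}\|_{L^2(\Gamma,\gamma;V)}\le CN_{\rm dof}^{-s},\qquad N_{\rm dof}=\sum_{\nu\in\Lambda_N}m_\nu ,$$
*with $C$ independent of $N$.*

*Proof.* Let $\tau=2/(1+2s)$. By Theorem 4.2, $\Sigma=\sum_\nu\|u_\nu\|_W^\tau$ is finite. Choose $m_\nu=1+\lfloor N\|u_\nu\|_W^\tau\rfloor$, so that $N\le N_{\rm dof}\le(1+\Sigma)N$. Since $2-2s\tau=\tau$,
$$\sum_{\nu\in\Lambda_N}m_\nu^{-2s}\|u_\nu\|_W^2\le\Sigma N^{-2s}.$$
The tail (4.5) is also $O(N^{-2s})$, because $2/p\ge1+2s$. Lemma 4.3 completes the proof. $\square$

## 6 Concluding Remarks

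The estimate (3.2) also yields refinements of the theorem of [8]. We record two, neither of which was used above.

The first takes the supports of the $\psi_j$ into account. For $a_*=0$ and $a_0=1$ it is the summability statement of [1, Theorem 1.2] in Case I, and of [2, Theorem 2.5] in Case II.

**Proposition 6.1** *Let $\chi=0$, $0<p<2$ and $1/q=1/p-1/2$. Instead of $\beta\in\ell^1$, assume that a positive sequence $\rho$ satisfies $\sum_j\rho_j^{-q}<\infty$ and $\sum_j\rho_j|\psi_j|\in L^\infty(D)$. In Case II assume also that $\sum_j\rho_j|\nabla\psi_j|\in L^\infty(D)$. Then $\sum_\nu\|u_\nu\|_X^p<\infty$.*

*Proof.* After multiplying $\rho$ by a constant, we have $\|\sum_jz_j\psi_j\|_E\le\sup_j|z_j|/\rho_j$ for all finitely supported complex sequences $z$. Redefine $\Gamma=\{y:y_j/\rho_j\to0\}$. This set is invariant under changes of finitely many coordinates, and it has full measure because $\sum_j|y_j/\rho_j|^q$ is integrable. On $\Gamma$ the series $g(y)$ converges in $E$. With $\delta=\min_j\rho_j$,
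$$e^{6\|g(y)\|_E}\le\sup_je^{6|y_j|/\rho_j}\le e^6+\sum_j\rho_j^{-q}|y_j|^qe^{6|y_j|/\delta},$$
and the right side is integrable. Thus $M<\infty$, and the shifts in the proof of Proposition 3.2 still have $E$-norm at most $1$. That proof gives (3.2), and the proof of Theorem 4.2 applies from (4.1) on. $\square$

The second refinement removes the factor $j$ when $p\le1$. It uses radii that depend on the multiindex, an idea from [4]. For earlier improvements of the hypothesis in this direction see [5, Section 4]; we claim no priority for the statement.

**Proposition 6.2** *Let $0<p\le1$ and $\beta\in\ell^p(\mathbb N)$. Then $\sum_\nu\|u_\nu\|_X^p<\infty$ in both cases and for every $\chi\ge0$.*

*Proof.* Take $\chi=0$, $\bar\beta_j=\beta_j+2^{-j}$ and $\delta=(1+\sum_j\beta_j)^{-1}$. Given a set $I\subset\mathbb N$ with $n\ge1$ elements, put $\rho_j=\delta+\delta/(n\bar\beta_j)$ for $j\in I$ and $\rho_j=\delta$ otherwise. Then $\sum_j\rho_j\beta_j\le1$, so (3.2) gives $\|u_\nu\|_X\le Mw_\nu(\rho)^{-1/2}$.

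Inequality (4.1) and the growth statement after it hold for any $\delta>0$. Hence $L=\sum_{m\ge1}(w_m(\delta)-1)^{-p/2}$ is finite. Using $n^p\le n$, we get
$$\sum_{|I|=n}\ \sum_{\operatorname{supp}\nu=I}\|u_\nu\|_X^p\le M^p\sum_{|I|=n}\prod_{j\in I}\big(Ln\bar\beta_j^{\,p}\big)\le M^p2^{-n}\prod_{j\ge1}\big(1+2Ln\bar\beta_j^{\,p}\big).$$
By dominated convergence, $n^{-1}\sum_j\log(1+2Ln\bar\beta_j^{\,p})\to0$ as $n\to\infty$. The right side is therefore $2^{-n}e^{o(n)}$, which is summable in $n$. $\square$

The exponent in Proposition 6.2 cannot be improved in general. Take $\chi=0$, $a_*=0$, $a_0=1$, $f\ne0$ and constant functions $\psi_j=\beta_j$. Then $u(y)=e^{-\sum_j\beta_jy_j}u(0)$, and the coefficient of $y_j$ is $-\beta_j\exp(\|\beta\|_{\ell^2}^2/2)\,u(0)$. These coefficients are $p$-summable only if $\beta\in\ell^p$.
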